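\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{parskip,amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\mypara}[1]{\smallskip\noindent\emph{#1} }
\newcommand{\myparab}[1]{\smallskip\noindent\textbf{#1} }
\newcommand{\reals}{\mathbf{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator*{\avg}{avg}

\title{On the Nuclear--Frobenius Dichotomy for Linear Recommendation Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The leading linear recommendation models were recently observed to use only two kinds of regularizers: nuclear norms with ascending weights, and Frobenius norms. This paper asks whether a better architecture could produce a third kind. We consider all two-layer linear models trained with weight decay, with any width, connectivity and weight sharing, and classify those that keep the singular vectors of an $m\times n$ data matrix ($m\ge n$) and shrink its singular values. If such a model has rank below $n/5$, in particular if it has fewer than $mn/5$ parameters, then its regularizer is \emph{exactly} a weighted nuclear norm with ascending weights. With $mn+1$ parameters the Frobenius norm becomes available, and essentially nothing else appears at any polynomial size. Specifically, a model with $N$ parameters has, on matrices of rank up to order $n/\log N$, a regularizer that mixes these two norms, up to a factor $O(\log^3 N)$ and a constant dilation of the weight index. Neither result assumes convexity or any symmetry of the architecture.
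\end{abstract}

\section{Introduction}

Simple linear models remain hard to beat in recommendation~\citep{dacrema,ease,edlae}. They have been derived from many starting points, including matrix factorization, dropout, and denoising and variational autoencoders. Following~\citep{jin}, Li et al.~\citep{li} examined these models one at a time and found that each adds either a nuclear-norm or a Frobenius-norm regularizer. They also found the first family to be rigid. However weights are assigned to the latent dimensions, training pairs the smallest weight with the largest singular value, and they suggested that this ordering is an inherent limitation.

A list of existing models cannot tell us whether the pattern reflects the designs that have been tried or the designs that are possible. Tied weights, correlated priors, convolutional layers or a very wide hidden layer might all lead somewhere new. We therefore ask:

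\emph{Which ways of regularizing singular values can be obtained from weight decay, if we are free to choose the architecture?}

Dai, Karzand and Srebro~\citep{dai} raised this design question for linear predictors and answered it for several specific penalties. For two-layer matrix models, we show that the two families in~\citep{li} essentially exhaust the possibilities.

Our first result concerns low-rank models. Suppose that a model keeps singular vectors, shrinks singular values, and has rank less than $n/5$. We prove that its regularizer is a weighted nuclear norm with ascending weights, which is the regularizer of the linear variational autoencoder in~\citep{li}. Thus no such architecture, of any size, escapes the ordering.

Our second result removes the rank restriction. Some bound on size is now necessary, since exponentially large models approximate every norm. We prove that a model of polynomial size behaves, up to logarithmic factors, like the sum of two components. One is penalized by a nuclear norm with ascending weights, and the other by the Frobenius norm.

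For \emph{convex} regularizers, the second result is close to a theorem of Junge and Xu~\citep{jungexu} in Banach space theory. However, a rank constraint makes a regularizer nonconvex, as does a nonconstant ascending weight sequence, and convexification erases both. Our main work is to recover this nonconvex structure from an arbitrary architecture.

\section{Background and overview}

\myparab{Notation.} There are $m$ users and $n$ items, with $m\ge n\ge2$. The singular values of $W\in\reals^{m\times n}$ are $\sigma_1(W)\ge\sigma_2(W)\ge\cdots$, with $\sigma_j=0$ for $j>n$. The inequality $\sigma(W')\le\sigma(W)$ is meant coordinatewise. We write
\[
\|W\|_{\omega,*}=\sum_j\omega_j\sigma_j(W),\qquad \|W\|_{(p)}=\sum_{j\le p}\sigma_j(W),\qquad \|W\|_{\op}=\sigma_1(W).
\]
Weights are \emph{ascending} if $0<\omega_1\le\dots\le\omega_n\le\infty$. We set $\infty\cdot0=0$, so infinite weights encode a rank constraint. The matrix $I_j\in\reals^{m\times n}$ has ones in its first $j$ diagonal positions and zeros elsewhere. The letters $C,c$ denote positive absolute constants, which may change from line to line.

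\subsection{Two-layer models}

A \emph{two-layer model with $N$ parameters} is a map $\Phi:\reals^N\to\reals^{m\times n}$ whose entries are homogeneous quadratic polynomials. This includes every product of two matrices that depend linearly on a common parameter vector. For any loss $f$, minimizing $f(\Phi(\theta))+\|\theta\|^2$ amounts to minimizing $f(W)+R(W)$, where
\begin{equation}\label{eq:R}
R(W)=\min\{\|\theta\|^2:\Phi(\theta)=W\}
\end{equation}
is the \emph{induced regularizer} and $\min\emptyset=\infty$. Any positive definite quadratic penalty reduces to $\|\theta\|^2$ by a change of variables. The function $R$ is lower semicontinuous and positively homogeneous of degree one. Its unit ball $K=\{R\le1\}$ is the image of the Euclidean unit ball under $\Phi$.

\mypara{A1. Matrix factorization.} The model $\Phi(P,Q)=2PQ^T$ with $k$ latent dimensions induces the nuclear norm on matrices of rank at most $k$~\citep{srebro}.

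\mypara{A2. Non-uniform weight decay and linear variational autoencoders.} For ascending $\omega$, the model $\Phi(P,Q)=2P\diag(1/\omega_j)Q^T$ induces $\|W\|_{\omega,*}$; see~\citep[Proposition 2]{li} and~\citep{iglesias,bao}. Unsorted weights induce the same regularizer as their ascending rearrangement.

\mypara{A3. Frobenius norm.} The model $\Phi(t,Z)=2tZ$, with scalar $t$, has $mn+1$ parameters and induces $\|W\|_F$. The square of this regularizer is the penalty in EASE~\citep{ease}. After a fixed rescaling of rows, it is also the penalty in DLAE and EDLAE~\citep{edlae}. A zero-diagonal constraint can be counted as part of $f$.

\mypara{A4. Mixtures.} Adding A2 to a multiple of A3 gives a model with at most $4mn$ parameters that induces
\begin{equation}\label{eq:mix}
R_{\omega,\mu}(W)=\min_{W=W_1+W_2}\ \|W_1\|_{\omega,*}+\mu\|W_2\|_F,\qquad \mu\in(0,\infty].
\end{equation}

\subsection{Regularizers that keep singular vectors}

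We call a positively homogeneous regularizer \emph{$D$-spectral}, for $D\ge1$, if
\[
\sigma(W')\le\sigma(W)\quad\Longrightarrow\quad R(W')\le D\,R(W).
\]
We call it \emph{spectral} when $D=1$. Examples A1--A4 are spectral. The definition captures the behavior that~\citep{li} observed in the known estimators.

\begin{lemma}\label{lem:keep}
Let $m>n$. An induced regularizer $R$ is spectral if and only if, for every $X$, the problem $\min_W\|X-W\|_F^2+R(W)$ has a solution $U\diag(\tau)V^T$, where $U\diag(\sigma)V^T$ is an SVD of $X$ and $0\le\tau\le\sigma$.
\end{lemma}

This is a condition on $R$ alone. The architecture $\Phi$ need not have any symmetry.

\myparab{Our main results.} \emph{(i)} Every low-rank model with a spectral regularizer induces exactly the regularizer of A2 (Sec.~\ref{sec:low}). \emph{(ii)} Every model of moderate size with an approximately spectral regularizer induces approximately that of A4 (Sec.~\ref{sec:general}). \emph{(iii)} Several familiar regularizers outside these families need exponentially many parameters (Sec.~\ref{sec:price}). All proofs are in Appendix~\ref{app:proofs}.

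\section{Low-rank models: nuclear-norm regularization}\label{sec:low}

\myparab{Rigidity of every architecture.} The \emph{rank} of a model is $\max_\theta\rank\Phi(\theta)$.

\begin{theorem}\label{thm:exact}
Let $\Phi$ be a two-layer model of rank $k\ge1$ whose induced regularizer $R$ is spectral. If $k<n/5$, then there are $0<\omega_1\le\dots\le\omega_k<\infty$ such that
\[
R(W)=\begin{cases}\sum_{j\le k}\omega_j\sigma_j(W)&\text{if }\rank W\le k,\\ \infty&\text{otherwise.}\end{cases}
\]
The condition $k<n/5$ holds automatically if $\Phi$ has fewer than $mn/5$ parameters.
\end{theorem}

By A2, every ascending sequence occurs. By A3, neither threshold can be raised by more than a factor of five.

We next describe the idea of the proof. A Schur complement identity shows that a large submatrix of $\Phi(\theta)$ factors as $P(\theta)Q(\theta)^T$, with $P$ and $Q$ linear. The penalty on these factors is still an arbitrary quadratic form. At the cheapest representation of $W$, however, it agrees to first order with a penalty of the type used in A2, whose $k\times k$ weight matrices may depend on $W$. Comparing two matrices $W$ and $W'$ gives a bilinear identity, and a dimension count forces the weight matrices to be constant. A second use of the same count shows that the model can exchange latent dimensions, which sorts the weights.

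\begin{corollary}\label{cor:exact}
Under the assumptions of Theorem~\ref{thm:exact}, the problem $\min_W\|X-W\|_F^2+2R(W)$ is solved by replacing $\sigma_j(X)$ with $(\sigma_j(X)-\omega_j)^+$ for $j\le k$ and with zero for $j>k$. Moreover, for $2\le k<n/5$, no two-layer model of any size induces the rank-$k$ constrained Frobenius norm, or a rank-$k$ constrained weighted nuclear norm with nonnegative weights that are not ascending.
\end{corollary}

Li et al.\ sought to combine low rank with Frobenius-norm regularization. The corollary shows that two-layer weight decay cannot produce this combination.

\section{General models: adding the Frobenius norm}\label{sec:general}

\myparab{The dichotomy.} For ascending $\omega$, define the dilated sequence $\omega^+_j=\omega_{\min(24j,n)}$.

\begin{theorem}\label{thm:general}
There is an absolute constant $C$ with the following property. Let a two-layer model with $N$ parameters induce a $D$-spectral regularizer $R$. Put $L=D^2\log(2Nn)$ and assume $n\ge CL$. Then there are ascending weights $\omega$ and $\mu\in(0,\infty]$ such that
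\begin{align}
R_{\omega,\mu}(W)&\le CL^3\,R(W)&&\text{for all }W,\label{eq:lower}\\
R(W)&\le CL^3\,R_{\omega^+,\mu}(W)&&\text{whenever }\rank W\le n/(CL).\label{eq:upper}
\end{align}
\end{theorem}

If $\omega_{2j}=O(\omega_j)$, the dilation costs only a constant factor. In general, it says that the theorem locates a jump in the weights up to a constant factor in rank.

The proof studies the \emph{profile} of the model,
\begin{equation}\label{eq:profile}
s(j)=\max_{W\in K}\sigma_j(W),\qquad g(j)=j\,s(j).
\end{equation}
When $R$ is spectral, $g(j)=j/R(I_j)$. For A2 this is nonincreasing, and for A3 it equals $\sqrt j$. The central estimate says that every profile is built from these two shapes.

\begin{proposition}\label{prop:profile}
In the setting of Theorem~\ref{thm:general}, let $n_0=\lfloor n/(C_0L)\rfloor$ for a suitable absolute constant $C_0$. For all $1\le k\le j\le n$ and $1\le\ell\le n_0$,
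\[
g(j)\le CL^2\Big(g(k)+\sqrt{j/\ell}\;g(\ell)\Big).
\]
\end{proposition}

\myparab{Removing the cheap directions.} For $k=1$, one can test the model against a random matrix of rank $j$ and use a concentration inequality. For larger $k$ this is not enough. A few very cheap latent dimensions dominate every linear test and hide the rest of the model. The next lemma removes them while keeping the model quadratic. It needs no spectral assumption, and its constants do not depend on $N$, $m$ or $n$.

\begin{lemma}\label{lem:peel}
Let $\Phi$ be a two-layer model with $\sigma_k(\Phi(\theta))\le\gamma\|\theta\|^2/k$ for all $\theta$, where $\gamma>0$. There is a two-layer model $\Psi$ on the same parameters such that, for all $\theta$ and $1\le\ell\le k$,
\[
\rank\big(\Phi(\theta)-\Psi(\theta)\big)\le24k,\qquad \|\Psi(\theta)\|_{(\ell)}\le C\gamma\log(2\ell)\,\|\theta\|^2 .
\]
\end{lemma}

Truncating the SVD of $\Phi(\theta)$ would not give a quadratic map. Instead, we obtain $\Psi$ as the second-order term of a Schur complement, expanded around a complex parameter vector of maximal penalized volume.

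\section{The price of other regularizers}\label{sec:price}

Any norm can be approximated by a large enough model. Indeed, $\Phi(u,v)=2\sum_iu_iv_iW_i$ has as its unit ball the convex hull of the matrices $\pm W_i$. To see how large the model must be, it is often enough to look at convex hulls. For a spectral regularizer $T$, write $T^*(Y)=\sup\{\langle Y,W\rangle:T(W)\le1\}$. The inequality below is a finite-dimensional counterpart of the result of Junge and Xu~\citep{jungexu}.

\begin{proposition}\label{prop:convex}
Let $T$ be spectral, and let a two-layer model with $N$ parameters induce $R$ with $T\le R\le DT$. There are $\alpha,\beta\ge0$ such that $J(Y)=\max(\alpha\|Y\|_{\op},\beta\|Y\|_F)$ satisfies
\[
J\le T^*\le CD\log(2N)\,J .
\]
Even when $T=R$ is a norm, a factor of order $\log N/\log\log N$ can be necessary.
\end{proposition}

By duality, if $T$ is a norm, it is within a factor $CD\log(2N)$ of a mixture~\eqref{eq:mix} with constant weights, on matrices of every rank.

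\begin{corollary}\label{cor:size}
Let a two-layer model with $N$ parameters induce $R$ with $T\le R\le DT$.
\begin{enumerate}
\item[(a)] Let $T$ be the Schatten-$p$ norm with $1<p\le\infty$ and $a=1-1/p$, or the weighted nuclear norm with descending weights $\omega_j=j^{-a}$, $0<a<1$. Then $\log(2N)\ge c_an^{\delta}/D$ with $c_a>0$, where $\delta=a-\frac12$ if $a>\frac12$ and $\delta=a(1-2a)$ if $a<\frac12$.
\item[(b)] If $T$ is the rank-$k$ constrained Frobenius norm, then $\log(2N)\ge c\sqrt{\min(k,n/k)}/D$.
\end{enumerate}
\end{corollary}

Thus $p=1$ and $p=2$ give the only Schatten norms that models of size polynomial in $n$ can approximate within a constant factor.

\section{Conclusion and Discussion}

Among two-layer weight-decay models that keep singular vectors, the nuclear--Frobenius dichotomy is forced. At low rank, the only regularizers are nuclear norms with ascending weights (Theorem~\ref{thm:exact}). At polynomial size, the only substantial addition is the Frobenius norm (Theorem~\ref{thm:general}). A substantially different model of practical size must therefore change the singular vectors, use a non-quadratic penalty, or use a non-quadratic parameterization.

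These results classify regularizers and make no claim about test accuracy. Theorem~\ref{thm:general} compares the values of two regularizers, which does not imply that their estimators are close. We do not know its optimal logarithmic exponent, or whether its index dilation and rank restriction are necessary. We also leave open whether the dichotomy extends to every fixed depth.

\begin{thebibliography}{99}\small
\bibitem{bao} X.~Bao, J.~Lucas, S.~Sachdeva, R.~Grosse. Regularized linear autoencoders recover the principal components, eventually. \emph{NeurIPS}, 2020.
\bibitem{bhatia} R.~Bhatia. \emph{Matrix Analysis}. Springer, 1997.
\bibitem{cavazza} J.~Cavazza, P.~Morerio, B.~Haeffele, C.~Lane, V.~Murino, R.~Vidal. Dropout as a low-rank regularizer for matrix factorization. \emph{AISTATS}, 2018.
\bibitem{dacrema} M.~F.~Dacrema, P.~Cremonesi, D.~Jannach. Are we really making much progress? A worrying analysis of recent neural recommendation approaches. \emph{RecSys}, 2019.
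\bibitem{dai} Z.~Dai, M.~Karzand, N.~Srebro. Representation costs of linear neural networks: analysis and design. \emph{NeurIPS}, 2021.
\bibitem{dries} L.~van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.
\bibitem{flanders} H.~Flanders. On spaces of linear transformations with bounded rank. \emph{J. London Math. Soc.} 37, 1962.
\bibitem{gt} S.~A.~Goreinov, E.~E.~Tyrtyshnikov. The maximal-volume concept in approximation by low-rank matrices. \emph{Contemp. Math.} 280, 2001.
\bibitem{hayman} W.~K.~Hayman. \emph{Meromorphic Functions}. Oxford University Press, 1964.
\bibitem{iglesias} J.~P.~Iglesias, C.~Olsson, M.~Valtonen \"Ornhag. Accurate optimization of weighted nuclear norm for non-rigid structure from motion. \emph{ECCV}, 2020.
\bibitem{jrg} M.~Jagadeesan, I.~Razenshteyn, S.~Gunasekar. Inductive bias of multi-channel linear convolutional networks with bounded weight norm. \emph{COLT}, 2022.
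\bibitem{jin} R.~Jin, D.~Li, J.~Gao, Z.~Liu, L.~Chen, Y.~Zhou. Towards a better understanding of linear models for recommendation. \emph{KDD}, 2021.
\bibitem{jmst} W.~B.~Johnson, B.~Maurey, G.~Schechtman, L.~Tzafriri. Symmetric structures in Banach spaces. \emph{Mem. Amer. Math. Soc.} 217, 1979.
\bibitem{jungexu} M.~Junge, Q.~Xu. Noncommutative Burkholder/Rosenthal inequalities II: applications. \emph{Israel J. Math.} 167, 2008. arXiv:0705.1952.
\bibitem{li} D.~Li, Z.~Liu, R.~Jin, H.~Zhou, Z.~Liu, J.~Gao, B.~Ren. On the regularization landscape for the linear recommendation models. arXiv:2609.11876, 2026.
\bibitem{mp} M.~B.~Marcus, G.~Pisier. \emph{Random Fourier Series with Applications to Harmonic Analysis}. Princeton University Press, 1981.
\bibitem{mz} G.~Moshkovitz, D.~G.~Zhu. Quasi-linear relation between partition and analytic rank. arXiv:2211.05780, 2022.
\bibitem{srebro} N.~Srebro, J.~Rennie, T.~Jaakkola. Maximum-margin matrix factorization. \emph{NIPS}, 2004.
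\bibitem{ease} H.~Steck. Embarrassingly shallow autoencoders for sparse data. \emph{WWW}, 2019.
\bibitem{edlae} H.~Steck. Autoencoders that don't overfit towards the identity. \emph{NeurIPS}, 2020.
\bibitem{tropp} J.~A.~Tropp. An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.} 8, 2015.
\end{thebibliography}

\appendix

\section{Related Work}

Induced regularizers have been computed for many particular models, including matrix factorization~\citep{srebro}, non-uniform weight decay~\citep{iglesias,bao,li}, dropout~\citep{cavazza}, and linear convolutional networks~\citep{jrg}. Dai et al.~\citep{dai} study the reverse problem for vector penalties such as $\ell_p$ quasi-norms, the $k$-support norm and the elastic net. We are not aware of an earlier classification of spectral regularizers over all two-layer architectures. Theorem~\ref{thm:exact} is a converse to Proposition~2 of~\citep{li}.

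The closest mathematical result is due to Junge and Xu~\citep{jungexu}. Extending~\citep{jmst}, they use noncommutative Rosenthal inequalities to characterize the unitary ideals that embed in noncommutative $L_p$ for $2<p<\infty$. Lemma~\ref{lem:rotate} and the inequality in Proposition~\ref{prop:convex} follow this approach, together with the polar decomposition comparison of Marcus and Pisier~\citep{mp}. Such arguments see only the convex hull of $K$, which in A2 depends on $\omega_1$ alone.

Expanding a Schur complement around a matrix of maximal rank is a classical method for linear spaces of matrices~\citep{flanders}, and related expansions are used in the study of tensor ranks~\citep{mz}. Choosing a pivot of maximal volume is a standard way to make a Schur complement small~\citep{gt}. Lemma~\ref{lem:peel} combines these ideas with the averaging in Cartan's identity from value distribution theory~\citep{hayman}.

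\section{Proofs}\label{app:proofs}

We use standard singular value inequalities from~\citep{bhatia}, most often Weyl's inequality $\sigma_{i+j-1}(A+B)\le\sigma_i(A)+\sigma_j(B)$.

\subsection{Proof of Lemma~\ref{lem:keep}}

Let $R$ be spectral. A minimizer exists by lower semicontinuity. By Mirsky's inequality, we may give it the singular vectors of $X$. Replacing each $\tau_j$ with $\min(\tau_j,\sigma_j)$ then increases neither term of the objective.

Conversely, let $M_\lambda(X)=\min_W\|X-W\|_F^2/\lambda+R(W)$. This function is continuous, and $M_\lambda\uparrow R$ as $\lambda\downarrow0$. By homogeneity, there is always a minimizer $\widehat W$ of the assumed form. Hence $(X-\widehat W)X^T$ and $X^T(X-\widehat W)$ are symmetric positive semidefinite.

Take $A,B$ with $A+A^T\preceq0$ and $B+B^T\preceq0$, and put $X_t=e^{tA}Xe^{tB}$. The upper right derivative of $M_\lambda(X_t)$ is at most $2\langle X_t-\widehat W_t,AX_t+X_tB\rangle/\lambda\le0$. So $M_\lambda(X_t)$ is nonincreasing, and $R(e^AXe^B)\le R(X)$.

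Skew-symmetric $A,B$ give all rotations. Since $m>n$, these carry $X$ to any matrix with the same singular values. Symmetric $B\preceq0$ allow us to multiply the singular values by arbitrary factors in $(0,1]$. The factor $0$ follows by lower semicontinuity. \qed

\subsection{Proof of Theorem~\ref{thm:exact} and Corollary~\ref{cor:exact}}

Let $\mathcal M$ be the manifold of $m'\times n'$ matrices of rank $k$, and let $\mathcal S$ be the space of symmetric $k\times k$ matrices.

\begin{lemma}\label{lem:count}
Let $m'\ge n'>4k$, and let $\Omega\subset\mathcal M$ be open and nonempty. Let $W=P_WQ_W^T$ be a $C^1$ factorization on $\Omega$ with $k$ columns. Let $A_1,A_2,B_1,B_2:\Omega\to\mathcal S$ be $C^1$, and put $A=A_1(W)+A_2(W')$ and $B=B_1(W)+B_2(W')$. Suppose that
\begin{equation}\label{eq:two}
\tr(P_W^TP_{W'}A)+\tr(Q_W^TQ_{W'}B)=0\qquad\text{for all }W,W'\in\Omega .
\end{equation}
Then $A=B=0$ for all $W,W'\in\Omega$.
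\end{lemma}

\begin{proof}
Fix a pair $(W,W')$ that maximizes $\rho=\rank A+\rank B$. By lower semicontinuity of rank, both ranks are constant near this pair. The matrices of rank $j$ in $\mathcal S$ form a manifold of dimension at most $kj$. Therefore the kernel $\mathcal T$ of the differential of $(A_1,B_1)$ at $W$ has codimension at most $k\rho$. The same holds for the kernel $\mathcal T'$ of the differential of $(A_2,B_2)$ at $W'$.

On $\reals^{m'\times k}\times\reals^{n'\times k}$, consider the symmetric bilinear form
\[
b\big((X,Y),(X',Y')\big)=\tr(X^TX'A)+\tr(Y^TY'B).
\]
Its radical is $\{XA=0,\ YB=0\}$, and its rank is $r=m'\rank A+n'\rank B\ge n'\rho$. Differentiating~\eqref{eq:two} along $\delta\in\mathcal T$ and $\delta'\in\mathcal T'$ gives
\begin{equation}\label{eq:orth}
b\big((dP_W\delta,dQ_W\delta),(dP_{W'}\delta',dQ_{W'}\delta')\big)=0 .
\end{equation}

Take any $X,Y$ with $P_W^TX=0$ and $Q_W^TY=0$, and consider the tangent vector $\delta=XQ_W^T+P_WY^T$. We also have $\delta=(dP_W\delta)Q_W^T+P_W(dQ_W\delta)^T$. So the component of $dP_W\delta$ orthogonal to the columns of $P_W$ is $X$, and the corresponding component of $dQ_W\delta$ is $Y$. It follows that the map $\delta\mapsto((dP_W\delta)A,(dQ_W\delta)B)$ has rank at least
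\[
(m'-k)\rank A+(n'-k)\rank B=r-k\rho .
\]
Its restriction to $\mathcal T$ has rank at least $r-2k\rho$, and the same is true at $W'$.

Pass to the quotient by the radical, where $b$ is nondegenerate and the dimension is $r$. By~\eqref{eq:orth}, we have two mutually orthogonal subspaces, each of dimension at least $r-2k\rho$. Hence $2(r-2k\rho)\le r$, so $n'\rho\le r\le4k\rho$. This forces $\rho=0$.
\end{proof}

We use two facts from semialgebraic geometry~\citep[Chapters 6 and 7]{dries}. A semialgebraic family of nonempty sets admits a semialgebraic selection. A semialgebraic map on an open semialgebraic subset of $\mathcal M$ is $C^2$ on a dense open semialgebraic subset of its domain.

Since $R$ is spectral and homogeneous, it is finite exactly on the matrices of rank at most $k$. This set has dimension $k(m+n-k)\ge km$, and it is the image of $\Phi$. So $N\ge km$, which proves the last sentence of the theorem. Now assume $k<n/5$, and put $m'=m-k$ and $n'=n-k>4k$.

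\mypara{Step 1: reduction to a factorization.} Choose $\theta_0$ with $\rank\Phi(\theta_0)=k$. Choose orthonormal bases in which $\Phi(\theta_0)=\diag(\Sigma_0,0)$, with $\Sigma_0$ invertible of size $k$. Write
\[
M(t)=\Phi(\theta_0+t\theta)=\Phi(\theta_0)+tE(\theta)+t^2\Phi(\theta),
\]
where $E$ is linear. Since $\rank M(t)\le k$, its blocks satisfy $M_{22}=M_{21}M_{11}^{-1}M_{12}$ for small $t$. Comparing coefficients of $t^2$ gives
\[
\Phi_{22}(\theta)=E_{21}(\theta)\Sigma_0^{-1}E_{12}(\theta)=P(\theta)Q(\theta)^T,
\]
where $P(\theta)\in\reals^{m'\times k}$ and $Q(\theta)\in\reals^{n'\times k}$ are linear in $\theta$.

The regularizer induced by $\Phi_{22}$ is $W\mapsto R(\diag(0,W))$. Indeed, $\Phi(\theta)=\diag(0,W)$ implies $\Phi_{22}(\theta)=W$. In the other direction, $\Phi_{22}(\theta)=W$ implies $\sigma(W)\le\sigma(\Phi(\theta))$, so $R(\diag(0,W))\le\|\theta\|^2$. It therefore suffices to prove the formula for $\Phi_{22}$, whose regularizer we again call $R$.

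\mypara{Step 2: stationarity.} Select semialgebraically a minimizer $\theta_W$ in~\eqref{eq:R} for each $W\in\mathcal M$. Let $\Omega\subset\mathcal M$ be a dense open semialgebraic set on which $\theta_W$ is $C^2$ and the $k$ nonzero singular values are distinct. Put $P_W=P(\theta_W)$ and $Q_W=Q(\theta_W)$. On $\Omega$, the function $R(W)=\|\theta_W\|^2$ is $C^2$.

Let $Y$ be its gradient along $\mathcal M$ at $W$, and let $W=U\Sigma V^T$ be the thin SVD. Rotation invariance makes $YW^T$ and $W^TY$ symmetric. As the singular values are distinct, this gives $Y=U\diag(w)V^T$ for a vector $w$ depending on $W$. Monotonicity gives $w\ge0$, and homogeneity gives
\begin{equation}\label{eq:euler}
R(W)=\langle Y,W\rangle=\sum_jw_j\sigma_j(W).
\end{equation}
Write $P_W=U\Sigma^{1/2}H$ and $Q_W=V\Sigma^{1/2}H^{-T}$, with $H$ invertible. Then $YQ_W=P_WA_W$ and $Y^TP_W=Q_WB_W$, where
\begin{equation}\label{eq:AB}
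A_W=H^{-1}\diag(w)H^{-T},\qquad B_W=H^T\diag(w)H .
\end{equation}
These symmetric matrices are $C^1$ in $W$, because $A_W=P_W^\dagger YQ_W$ and $B_W=Q_W^\dagger Y^TP_W$.

For $\theta$ near $\theta_W$, the matrix $P(\theta)Q(\theta)^T$ lies in $\Omega$. The function $\|\theta\|^2-R(P(\theta)Q(\theta)^T)$ is nonnegative and vanishes at $\theta_W$. Its derivative there is zero, so
\begin{equation}\label{eq:stat}
2\langle\theta_W,\eta\rangle=\tr\big(P_W^TP(\eta)A_W\big)+\tr\big(Q_W^TQ(\eta)B_W\big)\qquad\text{for all }\eta\in\reals^N .
\end{equation}

\mypara{Step 3: the weights are constant.} Put $\eta=\theta_{W'}$ in~\eqref{eq:stat}, exchange $W$ and $W'$, and subtract. We obtain~\eqref{eq:two} with $A=A_W-A_{W'}$ and $B=B_W-B_{W'}$. By Lemma~\ref{lem:count}, $A_W=A_0$ and $B_W=B_0$ are constant on $\Omega$. By~\eqref{eq:AB}, the numbers $w_j^2$ are the eigenvalues of $A_0B_0$. Thus $w$ is always a permutation of one fixed sequence $0\le\omega_1\le\dots\le\omega_k$.

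Let $\mathcal L$ be the linear span of $\{\theta_W:W\in\Omega\}$. Equation~\eqref{eq:stat} is now linear in $\theta_W$, so it extends to all $\theta\in\mathcal L$. Taking $\eta=\theta$ gives
\begin{equation}\label{eq:cost}
2\|\theta\|^2=\tr\big(P(\theta)^TP(\theta)A_0\big)+\tr\big(Q(\theta)^TQ(\theta)B_0\big)\qquad(\theta\in\mathcal L).
\end{equation}

\mypara{Step 4: the weights are sorted.} Define $\Gamma:\mathcal L\to\mathcal S\times\mathcal S$ by $\Gamma(\theta)=(P(\theta)^TP(\theta),Q(\theta)^TQ(\theta))$. Let $\Omega'$ be the set of $W\in\Omega$ for which the differential of $\Gamma$ at $\theta_W$ is onto. We claim that $\Omega'$ is dense.

Otherwise, for every $W$ in some open set, there is a nonzero pair $(S_W,T_W)\in\mathcal S\times\mathcal S$ with
\[
\tr\big(P_W^TP(\eta)S_W\big)+\tr\big(Q_W^TQ(\eta)T_W\big)=0\qquad(\eta\in\mathcal L).
\]
Select this pair semialgebraically, and shrink the open set so that the selection is $C^1$. Taking $\eta=\theta_{W'}$ contradicts Lemma~\ref{lem:count} with $A_2=B_2=0$. This proves the claim.

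Fix $W\in\Omega'$. The image of $\Gamma$ contains a neighborhood of $\Gamma(\theta_W)=(H^T\Sigma H,H^{-1}\Sigma H^{-T})$. Let $O$ be an orthogonal matrix near the identity, and put $G=O\Sigma O^T$. Then some $\theta\in\mathcal L$ has $\Gamma(\theta)=(H^TGH,H^{-1}GH^{-T})$. The product of these two Gram matrices is similar to $G^2$, so $P(\theta)Q(\theta)^T$ has the same singular values as $W$. By~\eqref{eq:euler}, \eqref{eq:AB} and~\eqref{eq:cost},
\[
\sum_jw_j\sigma_j=R(W)\le\|\theta\|^2=\tr\big(O\Sigma O^T\diag(w)\big).
\]
Let $O$ rotate coordinates $i<j$ by a small angle $\varphi$. The right side minus the left side equals $\sin^2\varphi\,(\sigma_i-\sigma_j)(w_j-w_i)$. Hence $w_i\le w_j$. So $w=\omega$ and $R(W)=\|W\|_{\omega,*}$ on $\Omega'$.

\mypara{Step 5: all matrices.} By density and lower semicontinuity, $R(W)\le\|W\|_{\omega,*}$ whenever $\rank W\le k$. For the reverse inequality, first let $W\in\mathcal M$. Any $W'\in\Omega'$ close enough to $(1-\epsilon)W$ satisfies $\sigma(W')\le\sigma(W)$, so $R(W)\ge\|W'\|_{\omega,*}$. Taking limits gives $R(W)\ge\|W\|_{\omega,*}$.

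Consequently $\|\theta\|^2\ge\|\Phi_{22}(\theta)\|_{\omega,*}$ whenever $\Phi_{22}(\theta)$ has rank $k$. Such $\theta$ are dense, so the inequality holds for all $\theta$, which covers the lower ranks. Finally, $\omega_1>0$ because $R$ is positive on nonzero matrices. \qed

\mypara{Proof of Corollary~\ref{cor:exact}.} By Mirsky's inequality, the problem reduces to minimizing $\sum_{j\le k}[(\sigma_j(X)-\tau_j)^2+2\omega_j\tau_j]$ over nonincreasing $\tau\ge0$. The coordinatewise minimizer $(\sigma_j(X)-\omega_j)^+$ is already nonincreasing, as in~\citep[Corollary 1]{li}. The regularizers in the second assertion are spectral but are not of the form given in Theorem~\ref{thm:exact}. \qed

\subsection{Proof of Lemma~\ref{lem:peel}}

\mypara{Step 1: the base point.} Rescale $\Phi$ so that $\gamma=1/32$, and extend it polynomially to $\mathbf C^N$. For real $u,v$,
\[
\Phi(u+iv)=\Phi(u)-\Phi(v)+\tfrac i2\Phi(u+v)-\tfrac i2\Phi(u-v).
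\]
Weyl's inequality gives $\sigma_{4k-3}(\Phi(\theta))\le2\gamma\|\theta\|^2/k$ for complex $\theta$. So on the complex ball $\|\theta\|\le4\sqrt k$, fewer than $4k$ singular values of $\Phi(\theta)$ exceed $1$.

Put $\vol(W)=\prod_j\max(1,\sigma_j(W))$. This is the maximum of $|\det(U^*WV)|$ over matrices $U,V$ with equally many orthonormal columns, where the empty determinant is $1$. Let $\theta_0$ maximize $\vol(\Phi(\theta))e^{-\|\theta\|^2}$ on the ball. Let $r<4k$ be the number of singular values of $W_0=\Phi(\theta_0)$ that exceed $1$.

For $0<\lambda<1$ we have $\vol(\lambda W_0)\ge\lambda^r\vol(W_0)$. Comparing $\theta_0$ with $\sqrt\lambda\,\theta_0$ gives $(1-\lambda)\|\theta_0\|^2\le-r\log\lambda$. Letting $\lambda\to1$ yields $\|\theta_0\|^2\le r<4k$.

\mypara{Step 2: definition of $\Psi$.} Work in unitary bases in which $W_0=\diag(\Sigma_1,\Sigma_2)$, where $\Sigma_1$ holds the $r$ singular values above $1$. Write $M(t)=\Phi(\theta_0+t\theta)=W_0+tE(\theta)+t^2\Phi(\theta)$, and let $S(t)=M_{22}-M_{21}M_{11}^{-1}M_{12}$. The coefficient of $t^2$ in $S(t)$ is
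\[
S_2(\theta)=\Phi_{22}(\theta)-E_{21}(\theta)\Sigma_1^{-1}E_{12}(\theta),
\]
which is quadratic in $\theta$. The matrix $\Phi(\theta)-\diag(0,S_2(\theta))$ has rank at most $3r$.

For real $\theta$, let $\Psi(\theta)$ be the real part of $\diag(0,S_2(\theta))$, taken in the original bases. Then $\rank(\Phi(\theta)-\Psi(\theta))\le6r\le24k$, and $\|\Psi(\theta)\|_{(\ell)}\le\|S_2(\theta)\|_{(\ell)}$.

We may assume $1\le\ell\le\min(k,n-r)$. Fix a real unit vector $\theta$ and complex matrices $U,V$ with $\ell$ orthonormal columns, and put $T(t)=U^*S(t)V$. Writing $[t^2]$ for the Taylor coefficient at $0$, it remains to show that
\begin{equation}\label{eq:goal}
\big|[t^2]\tr T(t)\big|\le C\log(2\ell).
\end{equation}

\mypara{Step 3: determinant bounds.} Let $q(t)=e^{-2t\theta_0^*\theta}\det M_{11}(t)/\det\Sigma_1$, so $q(0)=1$. For $|t|\le2\sqrt k$, the point $\theta_0+t\theta$ lies in the ball. The product of $\det M_{11}$ and the determinant of a compression of $S$ is the determinant of a compression of $M$. Hence $|\det M_{11}|\vol(S)\le\vol(M)$, and maximality of $\theta_0$ gives
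\begin{equation}\label{eq:maxvol}
|q(t)|\,\vol(S(t))\le e^{|t|^2}\qquad\big(|t|\le2\sqrt k,\ q(t)\ne0\big).
\end{equation}

Define $p_z(t)=q(t)\det(I+zT(t))$. By the block determinant formula, $p_z$ is entire in $t$. The eigenvalues $\lambda_j$ of $T(t)$ satisfy $\prod_j\max(1,|\lambda_j|)\le\vol(S(t))$, by Weyl's product inequality. Also $\|T(0)\|_{\op}\le1$. In what follows, $z$ ranges over the circle $|z|=1/2$, and $\avg$ denotes a uniform average. For $|t|\le2\sqrt k$ we have three facts.
\begin{enumerate}
\item[(a)] $|p_z(t)|\le(3/2)^\ell e^{|t|^2}$ and $|p_z(0)|\ge2^{-\ell}$. This follows from~\eqref{eq:maxvol} and the two preceding bounds.
\item[(b)] $\avg_z\log|p_z(t)|\le|t|^2$ when $q(t)\ne0$, and $\avg_z\log|p_z(0)|=0$. Indeed, $\avg_z\log|1+z\lambda|=\log\max(1,|\lambda|/2)$.
\item[(c)] $p_z$ has no zeros in $|t|\le1/10$. Indeed, $|q|\le e$ on the unit disc, so the Schwarz lemma gives $|q(t)-1|\le4|t|$. For $|t|\le1/10$, inequality~\eqref{eq:maxvol} then gives $\|T(t)\|_{\op}\le e^{0.01}/0.6<2$.
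\end{enumerate}

\mypara{Step 4: counting zeros.} The function $h(z)=[t^2]\log p_z(t)$ is holomorphic for $|z|<1$, and $h'(0)=[t^2]\tr T(t)$. By Cauchy's formula, the left side of~\eqref{eq:goal} is at most $2\avg_z|h(z)|$.

Put $\rho=\sqrt\ell$, and let $a$ run over the zeros of $p_z$, with multiplicity. The Poisson--Jensen formula~\citep[Chapter 1]{hayman} gives
\[
h(z)=\frac2{\rho^2}\avg_\varphi\Big(e^{-2i\varphi}\log|p_z(\rho e^{i\varphi})|\Big)+\frac12\sum_{|a|<\rho}\Big(\frac{\bar a^2}{\rho^4}-\frac1{a^2}\Big).
\]
In the first term we may subtract from $\log|p_z|$ its upper bound $\ell(1+\log\frac32)$ from (a). The mean of $\log|p_z|$ on the circle is at least $\log|p_z(0)|\ge-\ell\log2$. Therefore
\[
|h(z)|\le2(1+\log3)+\sum_{|a|<\rho}|a|^{-2}.
\]
Let $Z_z(u)=\sum_{|a|<u}\log(u/|a|)$. By Jensen's formula, $Z_z(u)=\avg_{|t|=u}\log|p_z(t)|-\log|p_z(0)|$. So (b) gives $\avg_zZ_z(u)\le u^2$ for $u\le2\rho$. Since $\int_1^2v^{-3}\log v\,dv>1/10$, fact (c) yields
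\[
\avg_z\sum_{|a|<\rho}|a|^{-2}\le10\int_{1/10}^{2\rho}\avg_zZ_z(u)\,\frac{du}{u^3}\le10\log(20\rho).
\]
This proves~\eqref{eq:goal}. \qed

\subsection{Proof of Proposition~\ref{prop:profile}}

\begin{lemma}\label{lem:rotate}
Let $\Psi$ be a two-layer model with $N$ parameters. Put $\nu(Y)=\max_{\|\theta\|\le1}|\langle Y,\Psi(\theta)\rangle|$ and $\alpha=\max_{\|\theta\|\le1}\|\Psi(\theta)\|_{\op}$. There is $\beta\ge0$ such that, for every $Y$ and independent Haar orthogonal $U,V$,
\[
\beta^2\|Y\|_F^2\le\E\,\nu(UYV^T)^2,\qquad
\E\,\nu(UYV^T)\le C\Big(\beta\sqrt{\log(2N)}\,\|Y\|_F+\alpha\log(2N)\|Y\|_{\op}\Big).
\]
\end{lemma}

\begin{proof}
Write $\langle Y,\Psi(\theta)\rangle=\theta^TA(Y)\theta$, where $A(Y)=\sum_{i,j}Y_{ij}A_{ij}$ and the $A_{ij}$ are symmetric $N\times N$ matrices. Then $\nu(Y)=\|A(Y)\|_{\op}$. Set $\beta^2=\|\sum_{i,j}A_{ij}^2\|_{\op}/(mn)$. The entries of $UYV^T$ are centered and uncorrelated, with variance $\|Y\|_F^2/(mn)$. So $\|\E A(UYV^T)^2\|_{\op}=\beta^2\|Y\|_F^2$, which gives the first inequality.

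Let $G\in\reals^{m\times n}$ and $H\in\reals^{n\times n}$ have independent columns $g_j,h_j$, uniform on their unit spheres. In the polar decomposition $G=U_G(G^TG)^{1/2}$, the factor $U_G$ is uniformly distributed and independent of $G^TG$. Invariance under signed column permutations gives $\E(G^TG)^{1/2}=c_GI$. Since $\tr G^TG=n$ and $\E\tr[(G^TG)^2]\le2n$, H\"older's inequality gives $c_G\ge2^{-1/2}$. The same holds for $H$. Conditioning on $U_G,U_H$ and applying Jensen's inequality, we get
\[
\E\,\nu(UYV^T)\le2\,\E\Big\|\sum_j\sigma_j(Y)A(g_jh_j^T)\Big\|_{\op}.
\]
The summands are independent, centered and symmetric. Their norms are at most $b=\alpha\|Y\|_{\op}$, and the sum of their expected squares has norm $v=\beta^2\|Y\|_F^2$. Under these conditions, the matrix Bernstein inequality~\citep[Theorem 6.1.1]{tropp} bounds the expected norm of the sum by $\sqrt{2v\log(2N)}+\frac b3\log(2N)$.
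\end{proof}

Fix $k$ and any $\gamma>g(k)$. Let $\Psi$ be given by Lemma~\ref{lem:peel}, and let $\nu,\alpha,\beta$ be given by Lemma~\ref{lem:rotate} for $\Psi$. Put $\kappa(p)=\max_{\|\theta\|\le1}\|\Psi(\theta)\|_{(p)}$. Then
\begin{equation}\label{eq:kappa}
\alpha\le C\gamma,\qquad \kappa(25k)\le25\kappa(k)\le C\gamma\log(2n),\qquad \beta\sqrt p\le\kappa(p)\quad(p\le n).
\end{equation}
The last inequality follows from Lemma~\ref{lem:rotate} with $Y=I_p$, since $\nu(UI_pV^T)\le\kappa(p)$.

\mypara{Step 1: a bound in terms of $\beta$.} We show that, for an absolute constant $C_1\ge48$,
\begin{equation}\label{eq:star}
g(a)\le C_1\big(\gamma L+\beta\sqrt{aL}\big)\qquad(k\le a\le n).
\end{equation}
If $a<48k$, then $g(a)\le48g(k)$ because $s$ is nonincreasing. Let $a\ge48k$. By Lemma~\ref{lem:rotate}, some $Y=UI_aV^T$ satisfies $\nu(Y)\le C(\beta\sqrt{a\log(2N)}+\gamma\log(2N))$.

Put $\tau=s(a)/D$. Since $R$ is $D$-spectral, $\tau Y=\Phi(\theta)$ for some $\theta$ with $\|\theta\|\le1$. The matrix $Z=\tau Y-\Psi(\theta)$ has rank at most $24k$, so its nuclear norm is at most $24k\tau+\kappa(24k)$. Therefore
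\[
a\tau=\langle Y,Z\rangle+\langle Y,\Psi(\theta)\rangle\le24k\tau+\kappa(24k)+\nu(Y).
\]
This gives $g(a)=Da\tau\le2D(\kappa(24k)+\nu(Y))$, and~\eqref{eq:star} follows.

\mypara{Step 2: the case $\ell\le j$.} Run the construction with $\ell$ in place of $k$, so that $\gamma>g(\ell)$. By~\eqref{eq:kappa}, $\beta\sqrt\ell\le C\gamma L$. Substituting in~\eqref{eq:star} and letting $\gamma\downarrow g(\ell)$ gives $g(j)\le CL^{3/2}\sqrt{j/\ell}\,g(\ell)$.

\mypara{Step 3: the case $\ell>j$.} Set $C_0=10C_1^2$ and $p=\lceil9C_1^2L\ell\rceil$, so that $p\le C_0L\ell\le n$. Weyl's inequality gives $\sigma_{a+24k}(\Psi(\theta))\le s(a)$ for $\|\theta\|\le1$. We bound $s(a)$ by~\eqref{eq:star} for $k<a\le\ell$, and by $s(\ell)$ for $a>\ell$. Together with~\eqref{eq:kappa}, this yields
\[
3C_1\beta\sqrt{\ell L}\le\kappa(p)\le\kappa(25k)+\sum_{a=k+1}^ps(a)\le C\gamma L^2+2C_1\beta\sqrt{\ell L}+C_0L\,g(\ell).
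\]
Hence $\beta\sqrt{\ell L}\le C(\gamma L^2+Lg(\ell))$. Substitute this in~\eqref{eq:star} with $a=j$, use $j<\ell$, and let $\gamma\downarrow g(k)$. \qed

\subsection{Proof of Theorem~\ref{thm:general}}

The maxima in~\eqref{eq:profile} may be attained at different matrices. We first show that one matrix nearly attains all of them.

\begin{lemma}\label{lem:one}
For every two-layer model with $n\ge6$, there is $W^*\in K$ such that $\sigma_j(W^*)\ge c\,s(6j)/\log^3n$ for all $j\le n/6$.
\end{lemma}

\begin{proof}
Let $d$ range over the powers of two with $3d\le n$, and let $J\le\log_2n$ be their number. Choose $\theta_d$ in the unit ball with $\sigma_{3d}(\Phi(\theta_d))=s(3d)$. Let $\theta=\sum_d\epsilon_d\theta_d$, where the $\epsilon_d$ are independent and uniform on $[-1,1]$. Since $\E\|\theta\|^2\le J/3$, we have $\|\theta\|^2\le J$ with probability at least $2/3$.

Fix $d$ and condition on the other coefficients. Then $\Phi(\theta)=M(\epsilon_d)$ is a quadratic polynomial with leading coefficient $\Phi(\theta_d)$. For distinct $x_1,x_2,x_3$, interpolation gives
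\[
\Phi(\theta_d)=\sum_{i=1}^3\frac{M(x_i)}{\prod_{i'\ne i}(x_i-x_{i'})}.
\]
If the three points are pairwise at least $\delta$ apart, Weyl's inequality gives $s(3d)\le\delta^{-2}\sum_i\sigma_d(M(x_i))$. So the set $\{x:\sigma_d(M(x))<\delta^2s(3d)/3\}$ contains no such triple. It is covered by two intervals of length $2\delta$ and has probability at most $2\delta$.

Take $\delta=1/(4J)$. By a union bound, some $\theta$ has $\|\theta\|^2\le J$ and avoids all $J$ of these events. Then $W^*=\Phi(\theta)/J$ lies in $K$, and $\sigma_d(W^*)\ge s(3d)/(48J^3)$ for every $d$. For general $j$, use the power of two $d\in[j,2j)$.
\end{proof}

Take the constant in the theorem to be at least $12C_0$. Then $n_0\ge6$ and $n/(CL)\le n_0/6$. With $1/0=\infty$, define
\[
\omega_j=\max_{k\le j}\frac1{g(k)},\qquad \mu=\max_{\ell\le n_0}\frac{\sqrt\ell}{g(\ell)}.
\]
The weights are ascending. Proposition~\ref{prop:profile} and the definitions give, respectively,
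\begin{equation}\label{eq:sandwich}
s(j)\le CL^2\Big(\frac1{j\omega_j}+\frac1{\mu\sqrt j}\Big)\quad(j\le n),\qquad
s(j)\ge\max\Big(\frac1{j\omega_j},\frac1{\mu\sqrt j}\Big)\quad(j\le n_0).
\end{equation}

\mypara{Proof of~\eqref{eq:lower}.} Let $W\in K$. Let $W_1$ have the singular vectors of $W$ and the nonincreasing singular values $\min(\sigma_j(W),CL^2/(j\omega_j))$. Put $W_2=W-W_1$. By~\eqref{eq:sandwich},
\[
\|W_1\|_{\omega,*}\le CL^2\sum_{j\le n}\frac1j,\qquad \mu\|W_2\|_F\le CL^2\Big(\sum_{j\le n}\frac1j\Big)^{1/2}.
\]
So $R_{\omega,\mu}(W)\le CL^3$, and~\eqref{eq:lower} follows by homogeneity.

\mypara{Proof of~\eqref{eq:upper}.} Let $\rank W\le n_0/6$, and let $W=W_1+W_2$ with $\|W_1\|_{\omega^+,*}+\mu\|W_2\|_F\le1$. Fix $j\le n_0/6$ and put $a=\lceil j/2\rceil$. There are at least $j/4$ indices $i$ with $a/2\le i\le a$, and each has $\omega_i^+\ge\omega_{6j}$. By Weyl's inequality and~\eqref{eq:sandwich},
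\[
\sigma_j(W)\le\sigma_a(W_1)+\sigma_a(W_2)\le\frac4{j\omega_{6j}}+\frac{\sqrt2}{\mu\sqrt j}\le28\,s(6j).
\]
Lemma~\ref{lem:one} now gives $\sigma(W)\le C(\log n)^3\sigma(W^*)$. Since $R$ is $D$-spectral, $R(W)\le CD(\log n)^3\le CL^3$. Homogeneity completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:convex} and Corollary~\ref{cor:size}}

Apply Lemma~\ref{lem:rotate} to $\Phi$ itself. The hypothesis gives $\nu\le T^*\le D\nu$, and $T^*$ is rotation invariant. The lemma therefore gives $\beta\|Y\|_F\le T^*(Y)\le CD\log(2N)J(Y)$. The set $\{T\le1\}$ contains a matrix of operator norm $\alpha$. Since $T$ is spectral, it also contains $\alpha xy^T$ for all unit vectors $x,y$. Hence $\alpha\|Y\|_{\op}\le T^*(Y)$.

\mypara{Sharpness.} Take $m=n=k^3$ and $M=\binom{2n}k$. Let $A(Y)$ be the $k$-th additive compound of $\left(\begin{smallmatrix}0&Y\\Y^T&0\end{smallmatrix}\right)$. This is a symmetric $M\times M$ matrix, linear in $Y$, whose eigenvalues are the sums of $k$ of the $2n$ numbers $\pm\sigma_j(Y)$. So $\|A(Y)\|_{\op}=\|Y\|_{(k)}$.

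Define $\Phi$ on pairs of $M\times M$ matrices by $\langle Y,\Phi(G,H)\rangle=\langle A(Y),2GH^T\rangle$. By A1, $K$ is a linear image of the nuclear-norm ball. It is therefore convex, with support function $\|Y\|_{(k)}$. Thus $R$ is the norm dual to $\|\cdot\|_{(k)}$, which is spectral.

If $J\le\|\cdot\|_{(k)}$, evaluating at $I_1$ and $I_n$ gives $\alpha\le1$ and $\beta\le k^{-1/2}$. Then $J(I_k)\le1$, while $\|I_k\|_{(k)}=k$. Since $N=2M^2$ satisfies $ck\le\log N\le Ck\log k$, the gap $k$ is at least $c\log N/\log\log N$. \qed

\mypara{Proof of Corollary~\ref{cor:size}.} Put $t(j)=T^*(I_j)$. Proposition~\ref{prop:convex} gives $\alpha\le t(1)$ and $\beta\le t(\ell)/\sqrt\ell$. So for all $j,\ell\le n$,
\[
t(j)\le CD\log(2N)\max\big(t(1),\sqrt{j/\ell}\;t(\ell)\big).
\]
In (a), the Schatten norm has $t(j)=j^a$. The weighted norm has $t(j)=j/\sum_{i\le j}i^{-a}$, which lies in $[(1-a)j^a,j^a]$. Take $(j,\ell)=(n,1)$ if $a>\frac12$, and $(j,\ell)=(\lceil n^{1-2a}\rceil,n)$ if $a<\frac12$. In (b), $t(j)=\sqrt{\min(j,k)}$. Take $j=\min(k,\lfloor n/k\rfloor)$ and $\ell=n$. \qed

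\end{document}
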